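# Group Regret under Changing Cliques: Sample Sharing among Connected Vehicles and the Corners Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Connected vehicles can learn a common dynamics model faster by passing their latest episode to whoever is in range. If $I$ vehicles form $\bar\chi$ fixed cliques, this lowers the group regret of UCRL2 from $I$ to $\sqrt{\bar\chi I}$ times the single-agent rate. The analysis of MA-PETS asserts the same bound for cliques that change between episodes. We ask what such changes really cost. With $S$ states and $A$ actions, we prove the bound, up to a logarithm, with $\bar\chi SA$ in place of $\bar\chi$. The factor $S$ is necessary up to $S^{o(1)}$, so the asserted bound fails. On a loop road, the worst-case benefit of sharing is determined, up to a power, by the largest density of a corner-free set. With one vehicle per road sector and two cliques per episode, sharing divides the worst-case regret by more than any power of $\log I$, but by less than any power of $I$. With $I^{o(1)}$ cliques, every vehicle can even be left without a single shared sample from almost all of the road. Finally, on loops of bounded width, a different choice of which episode to send restores the fixed-clique rate, up to a logarithm, at the same bandwidth.

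**Index Terms**—Multi-agent model-based reinforcement learning, group regret, time-varying graphs, clique cover, corner-free sets.

## I. Introduction

Model-based Reinforcement Learning (RL) suits fleets of connected vehicles, because a transition observed by one vehicle can improve the model of every other. Wen, Huang, Li, Ding and Zhao [1] build their MA-PETS algorithm on this observation. After each episode, a vehicle sends that episode's transitions to its current neighbors, and nothing is forwarded.

To quantify the benefit, [1] analyzes UCRL2 [2] run on the pooled samples. Let $U$ denote the single-agent regret rate of UCRL2. Isolated vehicles have group regret $O(IU)$. A complete graph gives $O(\sqrt I\,U)$ [3], so $\bar\chi$ fixed cliques give $O(\sqrt{\bar\chi I}\,U)$. Theorem 1 of [1] states this last leading term for a time-varying graph, with $\bar\chi$ the largest clique cover number of any episode.

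Its proof, however, accumulates each clique's sample count across episodes, which requires the cliques to stay the same. When they change, a vehicle still has at least $I/\bar\chi-1$ neighbors on average. But these neighbors report on other parts of the road, and their reports may keep missing the parts that the vehicle needs.

In this paper, we ask: *how much of the benefit of sharing survives when there are few cliques in every episode, but their membership changes?* Our contributions are as follows.

- We prove a group regret bound of order $\sqrt{\bar\chi SAI}\,U\log I$ for all communicating Markov Decision Processes (MDPs) and all graph sequences fixed in advance. Its dependence on $\bar\chi$, $S$ and $I$ is tight up to $S^{o(1)}\log I$. The bound of [1] can fail by a factor $I^{1/2-o(1)}$, even when all vehicles have the same reward function.
- On loop roads, we reduce the worst-case regret to the corners problem of additive combinatorics, and conversely. Both reductions hold for every placement of the vehicles in distinct sectors.
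- We construct schedules with $I^{o(1)}$ cliques under which each vehicle hears about only a vanishing fraction of the road. We then remove the loss on loops by changing which episode is sent.

The lower bounds concern learners that use messages as samples. They do not apply to protocols that forward data or encode messages in their actions.

Section II reviews related works. Sections III and IV give the model and the algorithm. Section V proves the general bounds, Section VI treats the loop scenario, and Section VII concludes.

## II. Related Works

### A. Regret Bounds with Shared Samples

Tuynman and Ortner [3] analyze pooled UCRL2 on the complete graph, with common transitions and agent-specific rewards. For a fixed graph, Lidard *et al.* [4] obtain a clique cover bound for Q-learning. In cooperative bandits, clique cover bounds survive random link failures [5], and independence number bounds hold on fixed graphs [6]. Forwarding removes the dependence on a fixed connected graph [7]. None of these results covers arbitrarily changing cliques without forwarding, and we know of no earlier lower bound for that case.

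Our Lemma 3 adapts the use of Turán's theorem in learning with feedback graphs [8], [9]. The new point is that a vehicle's feedback on one road sector is assembled from the communication graphs of many different episodes.

### B. Corners and Induced Matchings

Ajtai and Szemerédi [10] proved that corner-free sets have vanishing density. Behrend's construction [11] and the theorem of Jaber *et al.* [12] give quasi-polynomial bounds on both sides. The related Ruzsa–Szemerédi graphs [13] have been used to design shared channels [14] and caching schemes [15]. There they prevent interference, whereas here they prevent learning.

Our silent schedules use Behrend's spheres, the thick shells of Fox and Loh [16] and of Alon, Moitra and Sudakov [17], and a coloring of Euclidean space in the manner of Larman and Rogers [18]. The added difficulty is that every vehicle transmits in every episode, so no inconvenient vehicle or episode can be discarded.

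## III. Preliminaries and System Model

### A. Preliminaries

Throughout, $c,C>0$ are absolute constants whose values may change.

*1) Parallel MDPs:* Each of $I\ge2$ vehicles runs its own copy of a communicating MDP with $S\ge2$ states, $A$ actions, diameter $D$ and unknown kernel $P$. Given the past, the vehicles' transitions are independent. Vehicle $i$ has a known reward function $r^{(i)}$ with values in $[0,1]$, and optimal average reward $\rho^{*(i)}$. The group regret is
$$\operatorname{Regret}_G(T)=\sum_{i}\sum_{t=1}^T\Big(\rho^{*(i)}-r^{(i)}\big(s_t^{(i)},a_t^{(i)}\big)\Big).$$
We write
$$L=\log(2AIT),\qquad U=DS\sqrt{ATL},\qquad n^+=\max\{1,n\}.$$

*2) Corner-free sets:* A *corner* in $\mathbb Z_N^2$ is a triple $(i,k),(i+\delta,k),(i,k+\delta)$ with $\delta\ne0$. For $\mathcal I\subseteq\mathbb Z_N$, let $\kappa(\mathcal I)$ be the largest value of $|B|/(|\mathcal I|N)$ over corner-free sets $B\subseteq\mathcal I\times\mathbb Z_N$.

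**Lemma 1** (Behrend [11]; Theorem 1.1 of [12]). *For $N\ge2$,*
$$e^{-C\sqrt{\log N}}\le\kappa(\mathbb Z_N)\le e^{-c(\log N)^{1/600}}.$$

### B. System Model

Time is divided into episodes $k=0,1,\dots$ of $H$ steps. At the end of episode $k$, each vehicle sends its $H$ latest transitions to its neighbors in an undirected graph $\mathcal G_k$. The *schedule* $(\mathcal G_k)$ is fixed in advance, and each $\mathcal G_k$ can be partitioned into at most $\bar\chi$ cliques. Let $n_t^{(i)}(s,a)$ be the number of samples of $(s,a)$, own or received, that vehicle $i$ holds before step $t$.

The experiments of [1] take place on a closed loop, which we model as follows. An MDP is a *loop with $N$ sectors* if its states are arranged in $NH$ cyclically ordered layers and every transition leads to the next layer. The layers are grouped into sectors of $H$ consecutive layers each. The *width* $W$ is the largest number of state-action pairs in a layer.

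Vehicles start in the first layer of a sector. A vehicle that starts in sector $i\in\mathbb Z_N$ therefore passes through sector $i+k$ in episode $k$. A *lap* consists of $N$ episodes. On a loop, $T$ is always a whole number of laps.

In our examples, every graph is a disjoint union of cliques and the schedule repeats each lap. Such a schedule arises from Euclidean distance when the state is a quantized position, as in [1]. Indeed, give the vehicles distinct offsets smaller than one quantization cell. Their positions at the exchanges of one lap are then distinct points of the road. Draw the road, with self-crossings, so that each point lies in a small disc assigned to its clique, and place the discs far apart.

## IV. The Pooled UCRL2 Algorithm

A vehicle makes a *plan* from its current counts $\hat n(s,a)$ and empirical kernel $\hat P$. It forms the sets of distributions
$$\mathcal P(s,a)=\Big\{p:\ \|p-\hat P(\cdot\mid s,a)\|_1\le\sqrt{14SL/\hat n^+(s,a)}\Big\},$$
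solves the optimistic equation
$$\tilde\rho+h(s)=\max_a\max_{p\in\mathcal P(s,a)}\big\{r^{(i)}(s,a)+p^\top h\big\},\tag{1}$$
and plays a maximizing action. It makes a new plan as soon as some count reaches $2\hat n^+(s,a)$. Hence, at every step,
$$n_t^{(i)}(s,a)<2\hat n^+(s,a),\tag{2}$$
and each vehicle makes at most $1+SA\log_2(IT)$ plans.

The exchange every $H$ steps is that of Algorithm 1 in [1]. The confidence radius is that of the analysis in [1], with confidence parameter $1/I$ and the horizon inside the logarithm. Our lower bounds use only (1) and (2), so they also hold if plans are refreshed after every episode. They say nothing about a protocol that exchanges data only at doubling times.

## V. Regret Bounds under Changing Cliques

### A. From Regret to Independent Sets

We first record the standard UCRL2 reduction for pooled samples.

**Lemma 2** (after Sec. 4 of [2]). *Let $\Sigma=\sum_{i,t}\big(n_t^{(i)}(s_t^{(i)},a_t^{(i)})^+\big)^{-1/2}$. Then*
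$$\mathbb E\operatorname{Regret}_G(T)\le D\sqrt{28SL}\;\mathbb E\Sigma+C\,IDSAL.$$

*Proof.* Fix $i$ and $t$. The (vehicle, step) slots whose transitions $i$ holds before step $t$ are determined by the schedule. In chronological order, the successors of $(s,a)$ in these slots thus form an initial segment of an i.i.d. sequence with law $P(\cdot\mid s,a)$.

By [19], the empirical law of $n$ such draws has $\ell_1$ error at least $x$ with probability at most $2^Se^{-nx^2/2}$. At our radius this is at most $e^{-6SL}$. Take a union bound over $i,t,s,a$ and $n\le IT$. With probability at least $1-1/(IT)$, every plan is *valid*, meaning that its sets contain the true kernel.

For a valid plan, (1) gives $\tilde\rho+h(s)\ge r^{(i)}(s,a)+P(\cdot\mid s,a)^\top h$ for all $(s,a)$. Following an optimal policy shows that $\tilde\rho\ge\rho^{*(i)}$. Since $\tilde\rho\le1$, following a fastest policy between two states shows that
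$$\max h-\min h\le D.\tag{3}$$
By (1)–(3), the regret of step $t$ is at most
$$D\sqrt{28SL/n_t^{(i)}(s_t,a_t)^+}+\big[P(\cdot\mid s_t,a_t)^\top h-h(s_{t+1})\big]+\big[h(s_{t+1})-h(s_t)\big].$$
Sum up to the vehicle's first invalid plan. The first bracket has mean zero, and the second telescopes to at most $D$ per plan. The remaining steps of all vehicles contribute at most $1$ in expectation. ∎

Call $\xi=(i,t)$ a *visit*, and call $(s_t^{(i)},a_t^{(i)})$ its *type*. Suppose that each visit $\xi=(i,t)$ is assigned a set $\mathcal H(\xi)\ni\xi$ of at most $I$ visits of the same type. We call these *companion sets with delay $w$* if:

- vehicle $i$ holds the samples of all visits in $\mathcal H(\xi)$ before step $t+w$;
- different visits of the same vehicle have disjoint sets.

A set of visits is *independent* if none of its members is a companion of another. Define
$$\phi(\varepsilon)=\begin{cases}\sqrt\varepsilon\,\log(e/\varepsilon),&\varepsilon\le1,\\ 1,&\varepsilon>1,\end{cases}\qquad R_0(w)=C\,IDS^{3/2}AwL^{3/2}.$$
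The term $R_0(w)$ is polylogarithmic in $T$.

**Lemma 3.** *Suppose that every run has companion sets with delay $w$ for which all independent sets have size at most $\varepsilon IT$. Then*
$$\mathbb E\operatorname{Regret}_G(T)\le C\phi(\varepsilon)\,IU+R_0(w).$$

*Proof.* Put $\xi$ in class $j$ if $2^j\le|\mathcal H(\xi)|<2^{j+1}$, and let $V_j$ be the size of this class. Join two visits of the class if one is a companion of the other. This graph has average degree at most $2^{j+2}-4$. By Turán's theorem, it has an independent set of size at least $V_j/2^{j+2}$. Hence
$$V_j\le IT\min\{1,2^{j+2}\varepsilon\}.$$

Fix a vehicle, a type and a class $j$, and suppose there are $M$ such visits. At the $u$-th of them, with $u>w$, the vehicle holds at least $2^j(u-w)$ samples of that type. These visits therefore contribute at most $w+2\sqrt{M/2^j}$ to $\Sigma$. Cauchy–Schwarz over the $ISA$ choices of vehicle and type gives
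$$\Sigma\le ISAw\log_2(2I)+2I\sqrt{SAT}\sum_{j\ge0}\min\{2^{-j/2},2\sqrt\varepsilon\}.$$
The last sum is at most $C\phi(\varepsilon)$. Now apply Lemma 2. ∎

**Theorem 1** (General upper bound). *For every communicating MDP and every schedule,*
$$\mathbb E\operatorname{Regret}_G(T)\le C\phi(\bar\chi SA/I)\,IU+R_0(H)\le C\sqrt{\bar\chi SAI}\;U\log I+R_0(H).$$

*Proof.* Fix a clique partition in each episode. Let the companions of $(i,t)$ be the visits of the same type made at step $t$ by members of $i$'s clique in that episode. The delay is $H$. An independent set has at most one visit for each step, type and clique, so its size is at most $\bar\chi SAT$. Apply Lemma 3. ∎

### B. A Test Loop

The factor $SA$ in Theorem 1 looks wasteful, since the proof ignores all samples taken at other steps. We now show that those samples can indeed be useless. Below, "large $T$" means large with all other parameters fixed, and the rewards may depend on $T$.

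For each $i\in\mathcal I\subseteq\mathbb Z_N$, let a *convoy* of $q$ vehicles start in sector $i$. The members of a convoy are always in the same clique. Other vehicles that never meet these convoys may be present.

Call sets $Y\subseteq X\subseteq\mathcal I\times\mathbb Z_N$ *admissible* for a schedule if the following holds. Whenever $(i,x)\in Y$ and $(j,x)\in X$ with $j\ne i$, convoy $i$ never receives a passage of convoy $j$ through sector $x$.

**Lemma 4.** *Let $N\ge16$, and let $Y\subseteq X$ be admissible. For large $T$, there is a deterministic loop with $S=NH$ and $A=W=2$ on which*
$$\operatorname{Regret}_G(T)\ge c\,\frac{|Y|}{N}\sqrt q\;U.$$
*If $X=\mathcal I\times\mathbb Z_N$, all convoys have the same reward function.*

*Proof.* The states form a cycle $\mathbb Z_S$, and both actions lead from $s$ to $s+1$. Thus $D=S-1$.

Call $(i,s)$ a *test pair* if $s$ lies in a sector $x$ with $(i,x)\in Y$, and $0\le s<\lfloor S/4\rfloor$. Since $\lfloor S/4\rfloor\ge S/5$, averaging over the choice of the state labeled $0$ gives a labeling with at least $|Y|H/5$ test pairs.

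Put
$$\ell=\lfloor S/2\rfloor,\qquad\Gamma=\tfrac12\sqrt{14SL},\qquad y=\frac{qT}{20S},\qquad\Delta=\frac{\Gamma S}{81\sqrt y}.$$
For large $T$, we have $y\ge\Gamma^2$ and $\Delta\le1/2$. Let $\bar r(s)=1/2$ for $0\le s<\ell$, and $\bar r(s)=1$ otherwise. The reward of convoy $i$ is $\bar r(s)-\gamma(s,a)$, where $\gamma(s,0)=0$ and
$$\gamma(s,1)=\begin{cases}\Delta,&\text{if $s$ lies in a sector $x$ with }(i,x)\in X,\\ 1/2,&\text{otherwise.}\end{cases}$$
The optimal average reward is at least $3/4$. The regret is exactly the sum of the costs $\gamma$ that are paid.

All plans are valid, because the kernel is deterministic. Hence $\tilde\rho\ge3/4$, and by (3) the function $v=\max h-h$ takes values in $[0,S]$. The inner maximum in (1) moves mass
$$\lambda(s,a)=\min\Big\{1,\ \Gamma/\sqrt{\hat n^+(s,a)}\Big\}$$
to a state with $v=0$. So (1) becomes
$$v(s)=\tilde\rho-\bar r(s)+\min_a\big\{\gamma(s,a)+(1-\lambda(s,a))\,v(s+1)\big\},\tag{4}$$
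and the action played maximizes $\lambda(s,a)v(s+1)-\gamma(s,a)$. For each vehicle, $\lambda(s,a)$ never increases over time.

Call $a$ *scarce* at $s$ if $\lambda(s,a)>1/(8S)$. By (2), the vehicle then holds fewer than $J_0=\lceil128S^2\Gamma^2\rceil=O(\log T)$ samples of $(s,a)$. After $2J_0$ laps, at most one action is scarce at each state.

*Step 1: expensive actions are rare.* If an action with $\gamma(s,a)=1/2$ is played, then $\lambda(s,a)v(s+1)\ge1/2$, so it is scarce. Each vehicle therefore plays it at most $J_0$ times.

*Step 2: the optimistic values spread out.* We claim that, for $0\le s\le\ell$, every plan in force after $(\ell-s+2)J_0$ laps has $v(s)\ge(\ell-s)/8$. This is trivial for $s=\ell$. Assume it for $s+1$, and put $V=(\ell-s-1)/8$.

Suppose that, after $(\ell-s+2)J_0$ laps, some action $a$ satisfies
$$\lambda(s,a)V>\gamma(s,a)+1/8.\tag{5}$$
Then $a$ is scarce. By monotonicity, (5) also held during the last $J_0$ of those laps. During them the other action $a'$ was not scarce, so
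$$\lambda(s,a)v(s+1)-\gamma(s,a)>1/8\ge\lambda(s,a')v(s+1)-\gamma(s,a').$$
Thus $a$ was played $J_0$ times, which contradicts its scarcity.

So (5) fails for both actions. Then (4) gives $v(s)\ge1/4+V-1/8$, which proves the claim. For large $T$, it follows that $v(s+1)\ge S/40$ at every test pair after step $T/2$.

*Step 3: every test pair is explored at length.* Fix a test pair $(i,s)$. Suppose that the members of convoy $i$ play $(s,1)$ fewer than $y/2$ times in total.

By admissibility and Step 1, each member always holds fewer than $y/2+IJ_0\le y$ samples of $(s,1)$. Hence $\lambda(s,1)\ge\Gamma/\sqrt y$. After step $T/2$, each member holds at least $10y-2q-y/2\ge8y$ samples of $(s,0)$. By (2), $\lambda(s,0)\le\Gamma/(2\sqrt y)$. Therefore
$$\big(\lambda(s,1)-\lambda(s,0)\big)v(s+1)\ge\frac{\Gamma S}{80\sqrt y}>\Delta.$$
The convoy then plays action $1$ at all of its at least $10y-q$ remaining visits to $s$, a contradiction.

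Each test pair thus costs at least $\Delta y/2\ge cS\sqrt{qTL}$. Summing over the test pairs and using $H=S/N$ proves the lemma. ∎

### C. Analysis of the Worst-Case Group Regret

We have two sources of admissible sets. The first needs only two cliques.

**Lemma 5.** *Let $B\subseteq\mathcal I\times\mathbb Z_N$ be corner-free. In episode $k$, let the convoys $i$ with $(i,k\bmod N)\in B$ form one clique, and let the others form a second. Then $X=Y=\{(i,i+k):(i,k)\in B\}$ is admissible.*

*Proof.* Let $(i,x),(j,x)\in X$ with $i\ne j$, and put $k=x-j$. Then $B$ contains $(j,k)$ and $(i,x-i)=(i,k+j-i)$. If $i$ received the passage of $j$ through $x$, then $B$ would also contain $(i,k)$. These three points form a corner. ∎

The second source silences all senders at once, so it permits identical rewards. Take $\mathcal I=\mathbb Z_N$. A schedule is *silent on* $E\subseteq\mathbb Z_N$ if no convoy $i$ ever receives a sample from the sectors $i+E$ from another convoy.

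**Theorem 2** (Silent schedules). *For all large $N$, there are schedules of period one lap, each silent on a set $E$, with*

*(a) $\bar\chi\le e^{C\sqrt{\log N}}$ and $|E|\ge Ne^{-C\sqrt{\log N}}$;*

*(b) $\bar\chi\le N^{C/\log\log N}$ and $|E|\ge\big(1-4(\log N)^{-1/6}\big)N$.*

The proof is in the Appendix.

**Theorem 3** (Lower bound). *Let $N$ be large, let $g,q,H\ge1$ be integers, and let $I=gqN$. For large $T$, there are a deterministic loop with $S=NH$ and $A=2$, and a periodic schedule with $\bar\chi\le2g$, such that*
$$\operatorname{Regret}_G(T)\ge e^{-C\sqrt{\log N}}\sqrt{gNI}\;U.$$
*The same bound holds with identical rewards and $\bar\chi\le g\,e^{C\sqrt{\log N}}$.*

*Proof.* Split the vehicles into $g$ fleets that never meet, each with one convoy of size $q$ per sector. For the first claim, apply Lemma 5 to the corner-free set of Lemma 1. For the second, use Theorem 2(a) with $X=\mathbb Z_N^2$ and $Y=\{(i,i+z):i\in\mathbb Z_N,\ z\in E\}$.

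In both cases $|Y|\ge N^2e^{-C\sqrt{\log N}}$. Apply Lemma 4 to each fleet, with the same loop, and note that $gN\sqrt q=\sqrt{gNI}$. ∎

For fixed $H$ and $A=2$, this matches Theorem 1 up to a factor $S^{o(1)}\log I$. For $g=q=1$, the regret is $I^{1-o(1)}U$ with probability one, while the bound asserted in [1] is $I^{1/2+o(1)}U$.

Requiring connected graphs, as [1] does, would not help. In the first construction, add one vehicle that is adjacent to everyone and has $\gamma(\cdot,1)=1/2$. By Step 1, the proof of Lemma 4 is unchanged.

## VI. Results for the Loop Scenario

In this section, one vehicle starts in each sector of $\mathcal I$, so $I=|\mathcal I|$.

### A. Equivalence with the Corners Problem

Lemma 5 shows that corner-free sets obstruct sharing. The next theorem shows that, up to a power, they are the only obstruction.

**Theorem 4.** *Let $N\ge16$ and $\kappa=\kappa(\mathcal I)$.*

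*(a) For every loop of width $W$ and every schedule,*
$$\mathbb E\operatorname{Regret}_G(T)\le C\phi(\bar\chi W\kappa)\,IU+R_0(NH).$$

*(b) For large $T$, some loop of width $2$ and some schedule with $\bar\chi\le2$ give $\operatorname{Regret}_G(T)\ge c\,\kappa\,IU$.*

*Proof.* Part (b) follows from Lemmas 4 and 5 with $q=1$.

For (a), let the companions of a visit of $i$ be that visit itself and the visits of the same type in the same lap that $i$ receives. Each vehicle enters each layer once per lap, so these are companion sets with delay $NH$.

Number the cliques of each episode and the state-action pairs of each layer. Fix a lap. Label each visit by three numbers: its step within the episode, the number of its type within its layer, and the number of its vehicle's clique in that episode. There are at most $HW\bar\chi$ labels. A visit with a given label is specified by its vehicle and episode, that is, by a point of $\mathcal I\times\mathbb Z_N$.

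Suppose that $(i,k)$, $(i+\delta,k)$ and $(i,k+\delta)$, with $\delta\ne0$, are visits with the same label. The last two occur in the same layer of sector $i+k+\delta$, so they have the same type. The first two show that $i$ and $i+\delta$ share a clique in episode $k$. Hence $(i+\delta,k)$ is a companion of $(i,k+\delta)$.

An independent set is therefore corner-free within each label. It has at most $HW\bar\chi\cdot\kappa IN$ visits per lap, and so at most $\bar\chi W\kappa\,IT$ in all. Apply Lemma 3. ∎

Fix $H$ and $\bar\chi,W\ge2$. Define the worst-case *relative regret*
$$\Lambda=\limsup_{T\to\infty}\ \sup\ \frac{\mathbb E\operatorname{Regret}_G(T)}{IU},$$
where the supremum is over loops of width at most $W$, rewards, and schedules with at most $\bar\chi$ cliques. Fixed cliques would give $O(\sqrt{\bar\chi/I})$.

**Corollary 1.** *We have*
$$c\,\kappa\le\Lambda\le C\sqrt{\bar\chi W\kappa}\,\log(e/\kappa).$$
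*In particular, with a vehicle in every sector,*
$$e^{-C\sqrt{\log I}}\le\Lambda\le C\sqrt{\bar\chi W}\,e^{-c(\log I)^{1/600}}.$$
*On the other hand, for every $I$ there are $N$ and $\mathcal I$ with $\Lambda\ge c$.*

*Proof.* The first two claims follow from Theorem 4 and Lemma 1.

For the last, we use a cyclic form of the subset construction in coded caching [20]. Let $N\ge16$ be a product of distinct odd primes $p_1,\dots,p_I$. Start vehicle $i$ in the sector $x_i$ that is $1$ modulo $p_i$ and $0$ modulo the other primes. Let
$$B=\{(x_i,k):\ (k\bmod p_i)\in\{1,3,\dots,p_i-2\}\}.$$
Its density is at least $1/3$. If $(x_i,k)\in B$ and $j\ne i$, then $k+x_j-x_i\equiv k-1\pmod{p_i}$ has an even residue. So $B$ is corner-free. ∎

### B. Other Learners

The loss is not caused by the wide confidence sets of UCRL2. Call a learner *local* if its actions in a sector depend only on its private randomness and on the samples it holds from that sector.

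**Corollary 2.** *Let $I=N$ be large, let $H=2$, and use the schedule of Theorem 2(b). For any local learners, there is a loop of width $4$ with identical rewards on which*
$$\mathbb E\operatorname{Regret}_G(T)\ge cI\sqrt{NT}.$$

*Proof.* Give each sector an entry state, followed by a layer with a good state and a bad state. The reward is $1$ in good states and $0$ elsewhere. Let $J=T/(2N)$ and $\eta=1/(8\sqrt J)$. At the entry of sector $x$, action $\theta_x\in\{0,1\}$ reaches the good state with probability $1/2+\eta$, and the other action with probability $1/2-\eta$. Draw the $\theta_x$ independently and uniformly.

For $x\in i+E$, vehicle $i$ acts on at most $J$ passages of its own. Their laws under the two values of $\theta_x$ have relative entropy at most
$$2\eta J\log\frac{1+2\eta}{1-2\eta}\le\frac16.$$
By Pinsker's inequality, each choice is wrong with probability at least $1/4$, and a wrong choice costs $2\eta$. Summing over the $I|E|\ge IN/2$ pairs $(i,x)$ gives expected regret at least $IN\sqrt J/32$. Some choice of $\theta$ attains this average. ∎

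On this family, isolated vehicles already achieve $O(I\sqrt{NT})$ by running a minimax two-armed bandit algorithm in each sector. Having $I^{1-o(1)}$ neighbors on average thus gains only a constant factor.

### C. Restoring the Fixed-Clique Rate

Consider the following *common-sector rule*. At the end of episode $k$, from the second lap on, each vehicle sends its own passage through sector $k\bmod N$ from the previous lap. A message still consists of $H$ transitions, and nothing is forwarded.

**Proposition 1.** *Under the common-sector rule, every loop of width $W$ and every schedule satisfy*
$$\mathbb E\operatorname{Regret}_G(T)\le C\sqrt{\bar\chi WI}\;U\log I+R_0(2NH).$$

*Proof.* The slots that a vehicle holds are still determined by the schedule, so Lemmas 2 and 3 apply. All passages through a given sector in a given lap are now sent at the same exchange.

Let the companions of a visit be the visits of the same type and lap made by its vehicle's clique at that exchange. The delay is $2NH$. An independent set has at most $\bar\chi$ visits per type and lap, and there are at most $WNH$ types. Apply Lemma 3 with $\varepsilon=\bar\chi W/I$. ∎

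## VII. Conclusion and Discussion

We have shown that the clique cover number of each episode's graph does not control the group regret when vehicles share only their latest episode. For a fixed episode length and two actions, changing the cliques can multiply their effective number by $S^{1-o(1)}$, and by no more than $O(S\log^2 I)$. On a full loop, the remaining benefit is determined up to a power by the corners problem. By Corollary 1, improving either of the exponents $1/2$ and $1/600$ for the regret is equivalent to improving it in Lemma 1.

Three questions remain open. First, our two-clique examples use vehicle-specific rewards, while those with identical rewards use $e^{O(\sqrt{\log N})}$ cliques. We do not know whether a constant number suffices with identical rewards. Second, we have not shown that the factor $A$ in Theorem 1 is necessary. Third, our upper bounds assume a schedule fixed in advance. A graph that depends on the random transitions being shared may also bias the pooled samples.

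## Appendix: Proof of Theorem 2

Let $m\ge4$ and $d\ge1$ be integers with $m^{d+1}\le N<m^{d+2}$. Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. Write $\mathbf z=(z_1,\dots,z_d)$ for the lowest $d$ base-$m$ digits of $z$, starting with the least significant. Put
$$b(u)=\min\{u+1,\,m-u\},\qquad\Pi(\mathbf z)=\prod_{l=1}^d\frac m{b(z_l)}.$$
The product $\Pi$ measures how close the digits are to producing a carry. Each of its factors lies in $[1,m]$. For $\mu\in\mathbb R$ and $\omega\ge0$, define
$$E=\big\{z\in[m^d,N-m^d):\ \Pi(\mathbf z)\le64^d,\ \ \mu\le\|\mathbf z\|_2^2\le\mu+\omega\big\}.$$

**Lemma 6.** *For every $k\in\mathbb Z_N$, there is a coloring of $\mathbb Z_N$ with at most $C^dm^4(2d+1)^{2\omega}$ colors such that $(k+j-i)\bmod N\notin E$ whenever $i\ne j$ have the same color.*

*Proof.* The color of $j$ is a list of entries. The first is $\lfloor j/m^d\rfloor$, which takes at most $m^2$ values.

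Suppose that $i\ne j$ have the same color and that $z\in E$ is congruent to $k+j-i$. Then $\boldsymbol\delta=\mathbf j-\mathbf i$ is nonzero, and $j-i=\sum_l\delta_lm^{l-1}$ has absolute value below $m^d$. So $z-(j-i)$ lies in $[0,N)$, and $z=k+j-i$ holds in the integers. We add further entries to rule this out.

To *guard* digit $l$, add the entry $\lfloor j_l/b(k_l)\rfloor$, which takes at most $2m/b(k_l)$ values. This forces $|\delta_l|<b(k_l)$, and hence
$$0\le k_l+\delta_l<m,\qquad b(k_l+\delta_l)\le2b(k_l).$$
If digits $1,\dots,p$ are guarded, they produce no carry, so $z_l=k_l+\delta_l$ for $l\le p$.

*Case 1: $\Pi(\mathbf k)>128^d$.* Let $p$ be the first index with $\prod_{l\le p}m/b(k_l)>128^d$. This partial product is at most $m\,128^d$. Guard digits $1,\dots,p$, which multiplies the number of colors by at most $m\,256^d$. Then $\Pi(\mathbf z)>2^{-p}128^d\ge64^d$, so $z\notin E$.

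*Case 2: $\Pi(\mathbf k)\le128^d$.* Guard all digits, at a cost of a factor at most $256^d$. Add the entry $\langle\mathbf k,\mathbf j\rangle$, which takes at most $dm^2$ values. Then $\mathbf z=\mathbf k+\boldsymbol\delta$ and $\langle\mathbf k,\boldsymbol\delta\rangle=0$. With $\alpha=\mu-\|\mathbf k\|_2^2$, membership in $E$ requires
$$\alpha\le\|\boldsymbol\delta\|_2^2\le\alpha+\omega.\tag{6}$$
It remains to add an entry that separates distinct digit vectors whose difference satisfies (6).

If $\alpha\le\omega$, then (6) implies $\|\boldsymbol\delta\|_1\le2\omega$. There are at most $(2d+1)^{2\omega}$ such integer vectors, including zero. A greedy coloring with that many colors suffices.

If $\alpha>\omega$, then (6) implies $\sqrt\alpha\le\|\boldsymbol\delta\|_2\le\sqrt{2\alpha}$. Take a maximal set of digit vectors with pairwise distances at least $\sqrt\alpha/3$, and call them centers. Assign each digit vector to a nearest center. Two vectors satisfying (6) have distinct centers, at distance less than $7\sqrt\alpha/3$.

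Open balls of radius $\sqrt\alpha/6$ around the centers are disjoint. By volume, at most $15^d$ centers lie within $7\sqrt\alpha/3$ of a given one, including itself. A greedy coloring of the centers with $15^d$ colors therefore suffices. ∎

In episode $k$, let the cliques be the color classes of Lemma 6 for $k\bmod N$. Convoy $i$ hears from a clique member $j\ne i$ about sector $j+k=i+(k+j-i)$, which lies outside $i+E$. So the schedule is silent on $E$.

It remains to choose the parameters. The interval $[m^d,N-m^d)$ contains every digit vector at least $(1-3/m)N/m^d$ times. For a uniform digit $u$,
$$\mathbb E\sqrt{m/b(u)}\le\frac2m\sum_{v=1}^m\sqrt{m/v}\le4.$$
By independence of the digits and Markov's inequality, at most a fraction $2^{-d}$ of the digit vectors have $\Pi>64^d$.

*Part (a).* Take $m=\lceil e^{\sqrt{\log N}}\rceil$ and $\omega=0$, so that $d\le\sqrt{\log N}$. The squared norm takes at most $dm^2$ values. Hence some $\mu$ gives $|E|\ge N/(8dm^2)$. The number of colors is at most $C^dm^4=e^{O(\sqrt{\log N})}$.

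*Part (b).* Take $m=\lceil(\log N)^{1/6}\rceil$, so that $d=\Theta(\log N/\log\log N)$. Let $\omega=2\sqrt d\,m^{5/2}$, and center $[\mu,\mu+\omega]$ at the mean of $\|\mathbf z\|_2^2$ over uniform digit vectors. The variance is at most $dm^4/4$. By Chebyshev's inequality, at most a fraction $1/(4m)$ of the vectors fall outside this interval. For large $N$,
$$\frac{|E|}N\ge1-\frac3m-\frac1{4m}-2^{-d}\ge1-\frac4m.$$
Finally, $\omega=O((\log N)^{11/12})$, so $\omega\log(2d+1)=o(d)$. The number of colors is therefore $e^{O(d)}=N^{O(1/\log\log N)}$. ∎
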